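# Order-Optimal Adversarial Causal Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial causal Bayesian optimization (ACBO), an agent and an adaptive adversary repeatedly intervene on a causal model with unknown kernel mechanisms. The known regret bound (Sussex et al., 2024) is of order $\gamma_T^{(N+2)/2}\sqrt T$, where $\gamma_T$ is the information gain and $N$ is the depth of the graph. We give an algorithm with regret of order $\sqrt{T\gamma_T\log|\mathcal A|}$ on every graph, where $\mathcal A$ is the action set. This dependence is optimal up to a logarithm. The result holds if either the kernels or the noise densities are twice differentiable in a suitable sense. With smooth noise, the exponential dependence on depth also disappears. If the in-degree is bounded as well, the regret is $\sqrt T$ times a polynomial in the numbers of nodes and of actions per node, for every bounded kernel.

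## 1 Introduction

Is a network of unknown functions harder to optimize than a single one, when an opponent acts on it too? For a single function in a reproducing kernel Hilbert space (RKHS), regret $\tilde O(\sqrt{T\gamma_T})$ is attainable against an adversary (Iwazaki, 2026; Zhang et al., 2026).

For networks, Sussex et al. (2024) introduced ACBO and the algorithm CBO-MW, which feeds upper confidence bounds to multiplicative weights. Their guarantee pays one confidence radius, about $\sqrt{\gamma_T}$, for each layer of the graph. It is therefore vacuous for any fixed Matérn kernel once the graph is deep enough. Even a lossless propagation of the confidence bounds would leave one such factor, and regret $\gamma_T\sqrt T$.

This paper removes all of these factors. Our algorithm, *Causal Consensus Multiplicative Weights* (CC-MW), builds no confidence set. Each action trains its own optimistic model by gradient ascent and is penalized for disagreeing with a consensus model at the observed inputs. The regret of gradient ascent is dimension-free, so $\gamma_T$ enters only under a square root. To handle compositions of mechanisms, we lift each model to a space in which an upper bound on the reward is affine.

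## 2 Background and Problem Statement

We use the model of Sussex et al. (2024). Write $[m]=\{0,\dots,m\}$ and $n=m+1$.

**Structural causal models.** A known DAG has topologically ordered nodes $[m]$, with reward node $m$. Nodes with no path to $m$ are discarded. Each parent set $pa(i)$ has at most $\Delta\ge1$ elements. Let $h_i$ be the length of the longest path from $i$ to $m$, and put $N=\max_ih_i$ and $\bar N=N+1$.

**Interventions.** The agent picks $\mathbf a=(a_i)$ from a finite set $\mathcal A$, with at most $K$ values per coordinate. The adversary picks $\mathbf a'=(a_i')$. A *run* of the system is
$$x_i=f_i(s_i)+\omega_i,\qquad s_i=(z_i,a_i,a_i'),\qquad z_i=(x_j)_{j\in pa(i)} .$$
The input $s_i$ lies in a compact set $\mathcal S_i$. The noises $\omega_i\in[-1,1]$ are centered, have known laws, and are independent across nodes and rounds. Both $f_m$ and $x_m$ take values in $[0,1]$.

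**Problem statement.** In round $t$, the adversary chooses $\mathbf a_t'$ knowing $f$ and the whole history, but not $\mathbf a_t$. After playing $\mathbf a_t$, the agent sees $\mathbf a_t'$ and all $x_{i,t}$. For mechanisms $g=(g_i)$, we write $\mathbb E^g_{\mathbf a}$ for expectation over a run of $g$ under $(\mathbf a,\mathbf a_t')$, and $r_g(\mathbf a)=\mathbb E^g_{\mathbf a}x_m$. The round is left implicit. Replacing $\mathbf a$ by a distribution $w$ means averaging over $\mathbf a\sim w$.

**Performance metric.** The regret is
$$R(T)=\max_{\mathbf a\in\mathcal A}\sum_{t=1}^T\big(r_f(\mathbf a)-r_f(\mathbf a_t)\big).$$

**Regularity assumptions.** Each $f_i$ has norm at most $B\ge1$ in the RKHS $\mathcal H_i$ of a kernel $k_i\le1$. The feature map $\phi_i(s)=k_i(s,\cdot)$ is measurable. Each part of our theorem uses just one of the following conditions, with known constants $L,H,\kappa\ge1$.

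**Assumption 1 (Lipschitz kernels).** Each $\phi_i$ extends to all real parent values, keeping $\|\phi_i\|\le1$, and is $(L/B)$-Lipschitz in $z_i$.

**Assumption 2 (Smooth kernels).** Assumption 1 holds, and the derivative of $\phi_i$ in $z_i$ exists and is $(H/B)$-Lipschitz in operator norm.

**Assumption 3 (Smooth noise).** For $i<m$, the noise $\omega_i$ has a density $p_i\in C^1(\mathbb R)$ with $p_i'$ absolutely continuous, $\int|p_i''|\le\kappa$ and $\int(p_i')^2/p_i\le\kappa$.

Under Assumption 1, functions of norm at most $B$ are $L$-Lipschitz in the parents. Under Assumption 2, their gradients are also $H$-Lipschitz. Assumption 2 holds for squared exponential kernels and for Matérn kernels with $\nu>2$. It holds for linear and polynomial kernels after smooth clipping outside the domain and rescaling.

Assumption 3 places no restriction on the kernels. In that case we extend $\phi_i$ by moving $z_i$ to a nearest admissible value, so that $0\le f_m\le1$ everywhere.

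## 3 Related Work

**Causal Bayesian optimization.** Aglietti et al. (2020) introduced the problem, and Sussex et al. (2023) proved regret bounds for kernel mechanisms. CBO-MW combines their models with GP-MW (Sessa et al., 2019). We know of no later improvement for ACBO; see the survey by Huang et al. (2026). Zhang and Lu (2026) bound the Bayesian regret without an adversary, with a prefactor exponential in depth.

**Propagating uncertainty.** Without an adversary, it is known how to avoid one confidence radius per layer. Li and Scarlett (2024) do so for noise-free networks. Xu et al. (2023) obtain order $\gamma_T\sqrt T$ when components can be queried separately. Kakade et al. (2020) use Gaussian noise to avoid an exponential dependence on the horizon in control, also at order $\gamma_T\sqrt T$. Our use of smooth noise follows their idea. Hu and Simchi-Levi (2026) exploit bounded state densities in a different kernel model.

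**Learning against an adversary.** The single-function results cited in Section 1 need the reward itself to lie in the RKHS, which a composition of mechanisms generally does not. Our method draws on several existing ideas:

- Keeping one model per candidate best action resembles the algorithmic beliefs of Xu and Zeevi (2023); see also Liu et al. (2025).
- Favoring optimistic models and then decoupling is the approach of Zhang (2022), building on Russo and Van Roy (2016).
- The second bound in Lemma 2 is a coverability argument (Xie et al., 2023).
- Lifting to products of the unknowns is the usual device of moment relaxations.

## 4 Method

### 4.1 Lifted models

Let $\mathcal E_i=\mathbb R\oplus\mathcal H_i\oplus\mathcal J_i$, where the Hilbert space $\mathcal J_i$ is specified in Section 4.3. Let $\mathcal U_i=\{(1,u)\in\mathcal E_i:\|u\|\le1\}$. Write $\xi\otimes h$ for the operator $\varphi\mapsto\langle h,\varphi\rangle\xi$. Operators carry the Hilbert–Schmidt norm.

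Let $\mathcal K_i$ be the closed convex hull of the pairs $(\xi,\xi\otimes h)$ with $\xi\in\mathcal U_i$ and $h$ in the unit ball of $\mathcal H_i$. A *lifted model* is a point $\Theta=(\xi_i,M_i)_{i\in[m]}$ of $\mathcal K=\prod_i\mathcal K_i$. It satisfies
$$\|\xi_i\|\le\sqrt2,\qquad\|M_i\|\le\sqrt2,\qquad\|M_i^*\xi'\|\le\langle\xi_i,\xi'\rangle\quad\text{for all }\xi'\in\mathcal U_i,\tag{1}$$
because these closed convex constraints hold for the generating pairs.

The true system is represented by $\Theta^\star\in\mathcal K$, with
$$\xi_i^\star=\big(1,\ f_i/(2B),\ \zeta_i/2\big),\qquad M_i^\star=\xi_i^\star\otimes f_i/B .$$
Here $\zeta_i\in\mathcal J_i$ depends only on $f$ and has norm at most one.

### 4.2 The CC-MW algorithm

Each action has a weight $w_t(\mathbf a)$ and a lifted model $\Theta_t^{\mathbf a}=(\xi_i^{\mathbf a},M_i^{\mathbf a})_i$. The *consensus model* of round $t$ is
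$$g_i=B\,\frac{\sum_{\mathbf a}w_t(\mathbf a)(M_i^{\mathbf a})^*\xi_i^{\mathbf a}}{\sum_{\mathbf a}w_t(\mathbf a)\|\xi_i^{\mathbf a}\|^2}.\tag{2}$$
By (1), $\|g_i\|\le B$. Put $e_i=f_i-g_i$. The *disagreement* of $\Theta$ with $g$ at an input $s$ is
$$v_i(\Theta;s)=(M_i-\xi_i\otimes g_i/B)\,\phi_i(s).$$
The operator in parentheses has norm at most $\sqrt8$. As a function of $(\xi_i,M_i)$, the disagreement is linear with operator norm at most $\sqrt2$. For the truth, it equals $v_i^\star(s):=\xi_i^\star e_i(s)/B$. Definition (2) is chosen so that, for every $s$,
$$\sum_{\mathbf a}w_t(\mathbf a)\big\langle v_i(\Theta_t^{\mathbf a};s),\xi_i^{\mathbf a}\big\rangle=0.\tag{3}$$

After round $t$, set $v_{i,t}^{\mathbf a}=v_i(\Theta_t^{\mathbf a};s_{i,t})$ and $V_t^{\mathbf a}=\sum_i\|v_{i,t}^{\mathbf a}\|^2\le8n$. Define two affine functions of $\Theta$:
$$Z_t^{\mathbf a}(\Theta)=\sum_i\big\langle v_{i,t}^{\mathbf a},\ \xi_ix_{i,t}/B-M_i\phi_i(s_{i,t})\big\rangle,$$
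$$Q_t^{\mathbf a}(\Theta)=r_g(\mathbf a)+\sum_i\Big[\mathbb E^g_{\mathbf a}\langle\psi_i^+,v_i(\Theta;s_i)\rangle+\mathbb E^g_{w_t}\langle\psi_i^-,v_i(\Theta;s_i)\rangle+\langle\chi_i,v_i(\Theta;s_{i,t})\rangle\Big].$$
The function $Z$ tests a model against the data in the direction of the current disagreement. The function $Q$ is a surrogate reward.

The oracle of Section 4.3 supplies $\psi_i^\pm$, which depend on the simulated run, and $\chi_i$, which depends on the observations. It also supplies constants with
$$\|\psi_i^\pm\|\le\Lambda_i,\qquad\|\chi_i\|\le\Lambda',\qquad B\le\Lambda:=\max_i\Lambda_i\le\Lambda'.$$

> **Algorithm 1 (CC-MW).** The input is $\eta>0$. Start with uniform weights, and with $\xi_i^{\mathbf a}=(1,0,0)$ and $M_i^{\mathbf a}=0$. In round $t$:
>
> 1. Compute $g$ by (2). Play $\mathbf a_t\sim w_t$, and observe $\mathbf a'_t$ and $(x_{i,t})_i$.
> 2. For each $\mathbf a$, form the gain $G_t^{\mathbf a}(\Theta)=\eta Q_t^{\mathbf a}(\Theta)+Z_t^{\mathbf a}(\Theta)+V_t^{\mathbf a}/2$.
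> 3. Set $w_{t+1}(\mathbf a)\propto w_t(\mathbf a)\exp\big(G_t^{\mathbf a}(\Theta_t^{\mathbf a})/(240n)\big)$.
> 4. Set $\Theta_{t+1}^{\mathbf a}=\mathrm{Proj}_{\mathcal K}\big(\Theta_t^{\mathbf a}+\nabla G_t^{\mathbf a}/20\big)$.

### 4.3 Causal expansion oracle

The oracle bounds $r_f-r_g$ by terms that are linear or quadratic in the errors $e_i$. Both kinds become linear after lifting. Let $\alpha=(B,0,0)$ and $q_i(s)=(-Bg_i(s),\,2B^2\phi_i(s),\,0)$. Then
$$\langle\alpha,v_i^\star(s)\rangle=e_i(s),\qquad\langle q_i(s),v_i^\star(s)\rangle=e_i(s)^2,\qquad\|q_i(s)\|\le3B^2.\tag{4}$$
Put $\ell=\sqrt\Delta\,L$. Unless stated otherwise, $\mathcal J_i=\{0\}$ and the slack parameter $\varepsilon$ is zero.

**(a) Smooth kernels.** Let $\Pi_i$ be the set of paths from $i$ to $m$, so that $|\Pi_i|\le\Delta^{h_i}$. Take $\mathcal J_i=\bigoplus_{\pi\in\Pi_i}\bigotimes_{(j\to k)\in\pi}\mathcal H_k$, where an empty product is $\mathbb R$. Define
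$$\zeta_i=|\Pi_i|^{-1/2}\Big(\bigotimes_{(j\to k)\in\pi}f_k/B\Big)_\pi,\qquad\Phi_i=|\Pi_i|^{1/2}\Big(\bigotimes_{(j\to k)\in\pi}B\,\partial_{x_j}\phi_k(s_k)\Big)_\pi .$$
The vector $\Phi_i$ is known, and $\|\Phi_i\|\le|\Pi_i|L^{h_i}\le\ell^{2h_i}$. Set
$$\psi_i^\pm=\pm(0,0,2B\Phi_i)+\tfrac12H\bar N^3\ell^{2h_i}q_i(s_i),\qquad\Lambda_i=4B^2H\bar N^3\ell^{2h_i},$$
$$\chi_i=(\Lambda'/B)\,\mathrm{sign}\big(\hat\mu_{i,t}-g_i(s_{i,t})\big)\,\alpha,\qquad\Lambda'=6n\bar N\Lambda .$$
Here $\hat\mu_{i,t}=\mu_{i,t-1}(s_{i,t})/(1+\sigma^2_{i,t-1}(s_{i,t}))$, where $\mu_{i,t-1}$ and $\sigma^2_{i,t-1}$ are the Gaussian process posterior mean and variance of node $i$, computed with unit noise variance.

**(b) Smooth noise.** For $i<m$, let $S_i=-(p_i'/p_i)(\omega_i)$ and $\theta_i=\mathbb E^g_{\mathbf a}[g_m(s_m)S_i\mid x_0,\dots,x_{i-1}]$. Let $\theta_m=1$. Then $|\theta_i|\le B\sqrt\kappa$. Set
$$\psi_i^\pm=\pm\theta_i\alpha+9\kappa\,q_i(s_i),\qquad\Lambda_i=28\kappa B^2,\qquad\chi_i=30n\kappa\Lambda\,q_i(s_{i,t}),\qquad\Lambda'=90n\kappa B^2\Lambda .$$

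**(c) Lipschitz kernels.** For $\varepsilon\in(0,1]$, set $\psi_i^\pm=\bar N^2\ell^{2h_i}q_i(s_i)/(4\varepsilon)$ and $\Lambda_i=B^2\bar N^2\ell^{2h_i}/\varepsilon$. Define $\chi_i$ and $\Lambda'$ by the formulas in (a).

## 5 Analysis

The maximum information gain is
$$\gamma_T=\max_i\ \sup_{s^1,\dots,s^T\in\mathcal S_i}\tfrac12\log\det\big(I+[k_i(s^j,s^l)]_{j,l}\big).$$
Let $\gamma_T^\circ\le\gamma_T$ be the same quantity when all $T$ points must share one adversary action. Put $\iota=\log(4|\mathcal A|/\delta)$.

**Theorem 1.** *Let $\delta\in(0,1)$. Run CC-MW with the corresponding oracle and $\eta=\sqrt{\iota/(T(\Lambda^2d+\Lambda'^2))}$. For every graph and every adaptive adversary, the following bounds hold with probability at least $1-\delta$. The hidden constants are universal.*

*(a) Under Assumption 2, with $d=1+4\gamma_T$,*
$$R(T)=O\Big(n^2\bar N^4B^2H\,\Delta^NL^{2N}\sqrt{Td\,\iota}\Big).$$

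*(b) Under Assumption 3, with $d=\min\{1+4\gamma_T^\circ,\ K(3B\sqrt\kappa)^\Delta\}$,*
$$R(T)=O\Big(n\kappa B^2\sqrt{Td\,\iota}+n^2\kappa^2B^4\sqrt{T\iota}\Big).$$

*(c) Under Assumption 1, with $d=1+4\gamma_T$ and $\varepsilon=\min\{1,\ n\bar N^{3/2}B\ell^N(d\iota/T)^{1/4}\}$,*
$$R(T)=O\Big(n\bar N^{3/2}B\,\Delta^{N/2}L^N\,T^{3/4}(d\,\iota)^{1/4}\Big).$$

The proof is in Appendix A.

**Comparison with CBO-MW.** The last term in Theorem 1 of Sussex et al. (2024) is
$$\big(B+\sqrt{\gamma_T+\log(m/\delta)}\big)^{N+1}\Delta^NL_\sigma^NL_f^N\,m\sqrt{T\gamma_T},$$
where $L_f$ and $L_\sigma$ are Lipschitz constants of the mechanisms and of the posterior standard deviations. Assumption 1 supplies $L_f=L$ and $L_\sigma=L/B$. With these values, the term is at least
$$(1+\sqrt{\gamma_T}/B)^{N+1}\,\Delta^NL^{2N}\,m\sqrt{T\gamma_T}.$$

Part (a) replaces the first factor by $\sqrt\iota$ and a polynomial in $n$, $B$ and $H$. Part (b) removes $\Delta^NL^{2N}$ as well, and does not depend on the size of the adversary's action space. Since $\log|\mathcal A|\le n\log K$, part (b) also gives regret $\mathrm{poly}(n)\sqrt{KT\log(2K/\delta)}$ for all bounded kernels, when $\Delta$, $B$ and $\kappa$ are fixed.

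For Matérn kernels on inputs of dimension $D$, we have $\gamma_T=\tilde O(T^c)$ with $c=D/(2\nu+D)$, uniformly over the action sets (Vakili et al., 2021). The resulting rates are:

| Guarantee | Exponent of $T$ | Sublinear when |
|---|---|---|
| Sussex et al. (2024) | $1/2+(N+2)c/2$ | $\nu>(N+1)D/2$ |
| Lossless propagation of confidence bounds | $1/2+c$ | $\nu>D/2$ |
| Theorem 1(a), (b) | $1/2+c/2$ | whenever it applies |

If $N\ge1$ and $D\ge2$, the condition in the first row forces $\nu>2$. Assumption 2 then covers every Matérn kernel for which the earlier exponent is below one.

**Optimality.** In our bounds, $\log|\mathcal A|$ multiplies $\gamma_T$, whereas it is additive for CBO-MW. A bound proportional to $\sqrt{\gamma_T}$ cannot avoid this, even with one node and no adversary. In that case Assumptions 1–3 hold trivially.

**Proposition 2.** *For integers $J\ge1$, $l\ge4$ and $T\ge J^2l$, there is a one-node problem with $B=1$, $|\mathcal A|=l^J$ and $\gamma_T\le Jl\log(1+T)$ in which every algorithm satisfies*
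$$\sup_f\mathbb E R(T)\ \ge\ \frac{J\sqrt{lT}}{288}\ \ge\ \frac{\sqrt{T\gamma_T\log|\mathcal A|}}{288\log(1+T)} .$$

This is the standard multi-task bandit construction (see Lattimore and Szepesvári, 2020), adapted to bounded additive noise in Appendix B.

## 6 Computational Considerations

Like CBO-MW, our algorithm updates every action in every round. It replaces the non-convex maximization over plausible models by simulations of one model and a convex projection. Theorem 1 treats these operations as exact, as the earlier analysis does for its oracle. In case (a), the space $\mathcal J_i$ can be exponentially large in $N$. Our claims are statistical, and we report no experiments.

## 7 Conclusion

With smooth kernels or smooth noise, ACBO on any graph has the same worst-case dependence on $T$, $\gamma_T$ and $\log|\mathcal A|$ as optimizing one function, up to a logarithm. We have not optimized the graph-dependent prefactors. When the kernels are only Lipschitz and the noise is arbitrary, part (c) gives sublinear regret whenever $\gamma_T=o(T)$, but we do not obtain the optimal rate there.

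## Appendix A. Proof of Theorem 1

If $T<\iota$, all three bounds follow from $R(T)\le T$. So assume $T\ge\iota$, which gives $\eta\Lambda'\le1$.

Let $\mathbb E_t$ denote expectation given the history and $\mathbf a_t'$. Under it, round $t$ is a run of $f$ with $\mathbf a\sim w_t$. Define
$$\bar V_t=\sum_{\mathbf a}w_t(\mathbf a)V_t^{\mathbf a},\qquad\bar Q_t=\sum_{\mathbf a}w_t(\mathbf a)Q_t^{\mathbf a}(\Theta_t^{\mathbf a}).$$

Order the noises by round and then by node. Suppose each $u_{i,t}$ is determined before $\omega_{i,t}$ is drawn. Hoeffding's lemma and Markov's inequality show that, for fixed $\lambda>0$, with probability at least $1-e^{-\iota}$,
$$\sum_{t,i}u_{i,t}\omega_{i,t}\le\frac\lambda2\sum_{t,i}u_{i,t}^2+\frac\iota\lambda .\tag{5}$$

### A.1 Online learning and decoupling

**Lemma 1 (Consensus Lemma).** *With probability at least $1-|\mathcal A|e^{-\iota}$, every $\mathbf a\in\mathcal A$ satisfies*
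$$\eta\sum_tQ_t^{\mathbf a}(\Theta^\star)\le\sum_t\big(\eta\bar Q_t-\tfrac14\bar V_t\big)+274n\iota+3Tn\eta^2\Lambda'^2 .$$

*Proof.* By (1) and $|x_{i,t}|\le2B$, the following hold on $\mathcal K$:
$$|Q_t^{\mathbf a}|\le10n\Lambda',\qquad\|\nabla Q_t^{\mathbf a}\|^2\le18n\Lambda'^2,\qquad|Z_t^{\mathbf a}|^2\le18nV_t^{\mathbf a},\qquad\|\nabla Z_t^{\mathbf a}\|^2\le5V_t^{\mathbf a}.$$

*The test at the truth.* We have $Z_t^{\mathbf a}(\Theta^\star)=\sum_i\langle v_{i,t}^{\mathbf a},\xi_i^\star\rangle\omega_{i,t}/B$. Each coefficient is determined before $\omega_{i,t}$, and its square is at most $2\|v_{i,t}^{\mathbf a}\|^2$. Apply (5) to the negated coefficients with $\lambda=1/4$, and take a union bound. For all $\mathbf a$ this gives $\sum_tZ_t^{\mathbf a}(\Theta^\star)\ge-\frac14\sum_tV_t^{\mathbf a}-4\iota$, and hence
$$\sum_tG_t^{\mathbf a}(\Theta^\star)\ge\sum_t\big(\eta Q_t^{\mathbf a}(\Theta^\star)+\tfrac14V_t^{\mathbf a}\big)-4\iota .\tag{6}$$

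*Gradient ascent.* For affine gains, projected ascent with step $\tau$ has regret at most $\|\Theta^\star-\Theta_1\|^2/(2\tau)+\frac\tau2\sum_t\|\nabla G_t\|^2$ (Zinkevich, 2003). Here $\tau=1/20$, the squared distance is at most $3n$, and $\|\nabla G_t^{\mathbf a}\|^2\le36n\eta^2\Lambda'^2+10V_t^{\mathbf a}$. Thus
$$\sum_t\big(G_t^{\mathbf a}(\Theta^\star)-G_t^{\mathbf a}(\Theta_t^{\mathbf a})\big)\le30n+Tn\eta^2\Lambda'^2+\tfrac14\sum_tV_t^{\mathbf a}.\tag{7}$$

*Multiplicative weights.* Let $Y_t^{\mathbf a}=G_t^{\mathbf a}(\Theta_t^{\mathbf a})$, and now let $\tau=1/(240n)$. We have
$$|Y_t^{\mathbf a}|\le26n,\qquad(Y_t^{\mathbf a})^2\le300n^2\eta^2\Lambda'^2+60nV_t^{\mathbf a}.$$
Since $|\tau Y_t^{\mathbf a}|\le1$, the potential argument with $e^y\le1+y+y^2$ (Cesa-Bianchi and Lugosi, 2006) gives
$$\max_{\mathbf a}\sum_tY_t^{\mathbf a}\le\frac{\log|\mathcal A|}\tau+\sum_t\sum_{\mathbf a}w_t(\mathbf a)\big(Y_t^{\mathbf a}+\tau(Y_t^{\mathbf a})^2\big).$$
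Moreover,
$$Z_t^{\mathbf a}(\Theta_t^{\mathbf a})=-V_t^{\mathbf a}+\sum_i\langle v_{i,t}^{\mathbf a},\xi_i^{\mathbf a}\rangle\,\frac{x_{i,t}-g_i(s_{i,t})}B .$$
By (3), the last sum averages to zero under $w_t$. So the average of $Y_t^{\mathbf a}$ is $\eta\bar Q_t-\bar V_t/2$, and
$$\max_{\mathbf a}\sum_tY_t^{\mathbf a}\le240n\iota+\sum_t\big(\eta\bar Q_t-\tfrac14\bar V_t\big)+\tfrac54Tn\eta^2\Lambda'^2 .$$
Combining this with (6) and (7) proves the lemma. ∎

**Lemma 2 (Decoupling Lemma).** *Fix a round and a node $i$. Write $w=w_t$ and $v^{\mathbf a}=v_i(\Theta_t^{\mathbf a};s_i)$. With $d$ as in Theorem 1,*
$$\sum_{\mathbf a}w(\mathbf a)\,\mathbb E^f_{\mathbf a}\|v^{\mathbf a}\|\le\Big[d\Big(\sum_{\mathbf a}w(\mathbf a)\,\mathbb E^f_w\|v^{\mathbf a}\|^2+\frac8T\Big)\Big]^{1/2}.$$

*Proof.* Write $\phi=\phi_i(s_i)$ and $v^{\mathbf a}=W^{\mathbf a}\phi$, where $\|W^{\mathbf a}\|^2\le8$. Let $\Sigma=\mathbb E^f_w[\phi\otimes\phi]+I/T$. Then
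$$\|v^{\mathbf a}\|\le\|W^{\mathbf a}\Sigma^{1/2}\|\,\|\Sigma^{-1/2}\phi\|,\qquad\|W^{\mathbf a}\Sigma^{1/2}\|^2\le\mathbb E^f_w\|v^{\mathbf a}\|^2+8/T .$$
Cauchy–Schwarz gives the claim with $d_0=\mathbb E_w^f\langle\phi,\Sigma^{-1}\phi\rangle$ in place of $d$.

To bound $d_0$, draw independent copies $\phi^1,\dots,\phi^T$ of $\phi$. They share one adversary action. Put $U_k=I+\sum_{j<k}\phi^j\otimes\phi^j$ and $y_k=\langle\phi^k,U_k^{-1}\phi^k\rangle\le1$. Since inversion is operator convex and $\mathbb EU_k\preceq T\Sigma$, we have $\mathbb Ey_k\ge d_0/T$. On the other hand, $\prod_k(1+y_k)$ is the determinant of the identity plus the Gram matrix. Hence
$$d_0\le\mathbb E\sum_ky_k\le2\,\mathbb E\sum_k\log(1+y_k)\le4\gamma_T^\circ .$$

For the second bound, suppose Assumption 3 holds, and let $\bar p_j(x)=\sup_{|u|\le B}p_j(x-u)$. Since $\bar p_j(x)\le p_j(x)+\int_{x-B}^{x+B}|p_j'|$ and $\int|p_j'|\le\sqrt\kappa$, we get $\int\bar p_j\le3B\sqrt\kappa$.

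In the joint density of a run, bound the factor of each parent $j$ of $i$ by $\bar p_j$, and integrate out the other nodes in reverse order. This shows that, under $\mathbf a$, the pair $(z_i,a_i)$ has a density $\pi_{\mathbf a}\le\prod_{j\in pa(i)}\bar p_j$ with respect to Lebesgue measure times counting measure. With $\pi=\sum_{\mathbf a}w(\mathbf a)\pi_{\mathbf a}$,
$$\sum_{\mathbf a}w(\mathbf a)\int\frac{\pi_{\mathbf a}^2}\pi\le\int\max_{\mathbf a}\pi_{\mathbf a}\le K(3B\sqrt\kappa)^\Delta .$$
Now apply Cauchy–Schwarz to $\sum_{\mathbf a}w(\mathbf a)\int(\pi_{\mathbf a}/\sqrt\pi)\,(\sqrt\pi\,\|v^{\mathbf a}\|)$. ∎

### A.2 Correctness of the oracle

For a run with inputs $(s_i)$, define a cost $c\in[0,n\Lambda']$. For round $t$, define a forecasting error $\mathrm{err}_t$.

- In cases (a) and (c), $c=\frac{\Lambda'}{2B}\sum_i|e_i(s_i)|$ and $\mathrm{err}_t=\frac{2\Lambda'}B\sum_i|\hat\mu_{i,t}-f_i(s_{i,t})|$.
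- In case (b), $c=15n\kappa\Lambda\sum_ie_i(s_i)^2$ and $\mathrm{err}_t=0$.

Let $c_t$ be the cost of the run observed in round $t$.

**Lemma 3 (Expansion Lemma).** *In every round, for all $\mathbf a\in\mathcal A$ and $\Theta\in\mathcal K$,*
$$\pm\big(r_f(\mathbf a)-r_g(\mathbf a)\big)\le\varepsilon+\sum_i\mathbb E^g_{\mathbf a}\langle\psi_i^\pm,v_i^\star(s_i)\rangle,\tag{8}$$
$$\mathbb E^g_{\mathbf a}\sum_i\Lambda_i\|v_i(\Theta;s_i)\|\le2\Lambda\,\mathbb E^f_{\mathbf a}\sum_i\|v_i(\Theta;s_i)\|+\mathbb E^f_{\mathbf a}c,\tag{9}$$
$$\sum_i\langle\chi_i,v_i^\star(s_{i,t})\rangle\ge2c_t-\mathrm{err}_t .\tag{10}$$

*Proof.* In case (b), (10) is an equality by (4). In the other cases it follows from (4) and the scalar inequality $\mathrm{sign}(\mu-g)(f-g)\ge|f-g|-2|f-\mu|$. It remains to prove (8) and (9).

**Cases (a) and (c).** We start with a propagation bound. Suppose numbers $u_i$ satisfy $|u_i|\le b_i+L\|u_{pa(i)}\|_2$ for all $i$. Every parent $j$ of $i$ has $h_j\ge h_i+1$, so
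$$\ell^{h_i}L\|u_{pa(i)}\|_2\le\max_{j\in pa(i)}\ell^{h_j}|u_j|.$$
Iterating along a path, which has at most $\bar N$ nodes, gives
$$\max\big\{|u_i|,\ L\|u_{pa(i)}\|_2\big\}\le\bar N\ell^{-h_i}\max_j\ell^{h_j}b_j .\tag{11}$$

Now run $f$ and $g$ with the same noise, obtaining $(x_i,s_i)$ and $(\hat x_i,\hat s_i)$. The differences $u_i=x_i-\hat x_i$ satisfy
$$u_i=e_i(s_i)+\big(g_i(s_i)-g_i(\hat s_i)\big)=e_i(\hat s_i)+\big(f_i(s_i)-f_i(\hat s_i)\big).$$
Both $f_i$ and $g_i$ are $L$-Lipschitz. So (11) applies with $b_i=|e_i(s_i)|$, and also with $b_i=|e_i(\hat s_i)|$.

The first choice gives
$$\|v_i(\Theta;\hat s_i)-v_i(\Theta;s_i)\|\le\frac{3L}B\|u_{pa(i)}\|_2\le\frac{3\bar N}B\,\ell^{N-h_i}\sum_j|e_j(s_j)|.$$
Multiply by $\Lambda_i$, use $\Lambda_i\ell^{N-h_i}\le\Lambda$, sum over $i$ and take expectations. This proves (9).

For (8), use the second choice. Let $E=\max_j\ell^{h_j}|e_j(\hat s_j)|$, and note that
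$$r_f(\mathbf a)-r_g(\mathbf a)=\mathbb Eu_m,\qquad E^2\le\sum_j\ell^{2h_j}e_j(\hat s_j)^2 .$$
In case (c), we have $|u_m|\le\bar NE\le\varepsilon+\bar N^2E^2/(4\varepsilon)$, and (4) gives (8).

In case (a), define the linearization $\bar u_i=e_i(\hat s_i)+\nabla_zf_i(\hat s_i)\cdot\bar u_{pa(i)}$. Unrolling it over paths yields
$$\bar u_m=\sum_i\langle\Phi_i,\zeta_i\rangle\,e_i(\hat s_i)=\sum_i\big\langle(0,0,2B\Phi_i),v_i^\star(\hat s_i)\big\rangle,$$
where $\Phi_i$ is evaluated on the run of $g$. By Taylor's theorem, $u-\bar u$ satisfies the hypothesis of (11) with
$$b_i=\tfrac H2\|u_{pa(i)}\|_2^2\le\tfrac H2\bar N^2\ell^{-2h_i}E^2 .$$
Therefore $|u_m-\bar u_m|\le\frac H2\bar N^3E^2$, and (4) gives (8).

**Case (b).** Fix $\mathbf a$ and omit it from the notation. Regard $e_i=e_i(s_i)$ as a function of $x_0,\dots,x_{i-1}$. Sums and products range over $i<m$ unless marked otherwise. Let
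$$\rho=\min\Big\{1,\ \kappa\sum e_i^2\Big\},\qquad\tilde e_i=e_i\,\mathbf 1\Big\{\kappa\sum_{j\le i}e_j^2\le1\Big\},$$
so that $\kappa\sum\tilde e_i^2\le\rho$. For $\lambda\in[0,1]$, let $\mathbb E_\lambda$ denote expectation under the probability density
$$P_\lambda(x)=\prod p_i\big(x_i-g_i(s_i)-\lambda\tilde e_i\big).$$
In particular, $\mathbb E_0=\mathbb E^g$.

Let $S_{i,\lambda}$ be $-p_i'/p_i$ evaluated at the argument of the $i$-th factor. Set it to zero where $p_i=0$; there $p_i'=0$ too. Put $A_\lambda=\sum\tilde e_iS_{i,\lambda}$. Under $P_\lambda$, given the earlier nodes, $S_{i,\lambda}$ is centered with variance at most $\kappa$. Hence $\mathbb E_\lambda A_\lambda^2\le\mathbb E_\lambda\rho$. The derivatives in $\lambda$ are
$$\dot P_\lambda=P_\lambda A_\lambda,\qquad\ddot P_\lambda=P_\lambda\Big(A_\lambda^2-\sum\tilde e_i^2S_{i,\lambda}^2\Big)+\sum_i\tilde e_i^2\,p_i''\prod_{j\ne i}p_j .$$
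Integrating the nodes in reverse order gives $\int|\ddot P_\lambda|\le3\mathbb E_\lambda\rho$.

Let $F(x)\in[0,1]$. By Cauchy–Schwarz,
$$\Big|\frac d{d\lambda}\mathbb E_\lambda F\Big|\le\sqrt{\mathbb E_\lambda F\cdot\mathbb E_\lambda\rho}\,.$$
Taking $F=\rho$ and using Grönwall's inequality gives $\mathbb E_\lambda\rho\le3\mathbb E^g\rho$. For general $F$ we then obtain $\sqrt{\mathbb E_1F}\le\sqrt{\mathbb E^gF}+\frac12\sqrt{3\mathbb E^g\rho}$.

Outside the set $\Omega=\{\kappa\sum e_i^2>1\}$, the density $P_1$ coincides with the density of a run of $f$. Consequently
$$|\mathbb E^fF-\mathbb E_1F|\le\mathbb E_1\mathbf 1_\Omega\le3\mathbb E^g\rho .\tag{12}$$
It follows that $\mathbb E^fF\le2\mathbb E^gF+5\mathbb E^g\rho$. The argument is symmetric in the two models, so also
$$\mathbb E^gF\le2\mathbb E^fF+5\mathbb E^f\rho .$$
Taking $F=\frac1{3n}\sum_{i\le m}\|v_i(\Theta;s_i)\|$ proves (9).

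For (8), Taylor's formula in $\lambda$ gives $|\mathbb E_1F-\mathbb E^gF-\mathbb E^g[FA_0]|\le\frac92\mathbb E^g\rho$. Put $A=\sum e_iS_i$ and $\beta=\kappa\,\mathbb E^g\sum e_i^2$. Each of $\mathbb E^g\rho$, $\mathbb E^gA^2$, $\mathbb E^g(A-A_0)^2$ and $\mathbb E^g\mathbf 1_\Omega$ is at most $\beta$. Since $A=A_0$ outside $\Omega$, Cauchy–Schwarz gives $\mathbb E^g|A-A_0|\le\beta$. Together with (12),
$$\big|\mathbb E^fF-\mathbb E^gF-\mathbb E^g[FA]\big|\le\tfrac{17}2\beta .$$
Choose $F=f_m(s_m)=g_m(s_m)+e_m$. Then
$$\mathbb E^fF=r_f,\qquad\mathbb E^gF=r_g+\mathbb E^ge_m,\qquad\mathbb E^g[g_m(s_m)A]=\sum\mathbb E^g[\theta_ie_i],$$
and $|\mathbb E^g[e_mA]|\le\frac12(\mathbb E^ge_m^2+\beta)$. Thus
$$\Big|r_f-r_g-\sum_{i\le m}\mathbb E^g[\theta_ie_i]\Big|\le9\kappa\sum_{i\le m}\mathbb E^ge_i^2,$$
which is (8) by (4). ∎

### A.3 Completing the proof

We bound the two sides of Lemma 1. For the left side, use (8) with the plus sign at $\mathbf a$, (8) with the minus sign averaged over $w_t$, and (10):
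$$Q_t^{\mathbf a}(\Theta^\star)\ge r_f(\mathbf a)-r_f(w_t)+r_g(w_t)-2\varepsilon+2c_t-\mathrm{err}_t .\tag{13}$$

For the right side, the norm bounds on $\psi_i^\pm$ and $\chi_i$, followed by (9), give
$$\bar Q_t\le r_g(w_t)+2\mathbb E_tc_t+\Lambda'\sqrt{n\bar V_t}+2\Lambda\sum_i\sum_{\mathbf a}w_t(\mathbf a)\big(\mathbb E^f_{\mathbf a}+\mathbb E^f_{w_t}\big)\|v_i(\Theta_t^{\mathbf a};s_i)\| .$$
Apply Lemma 2 to the terms with $\mathbb E^f_{\mathbf a}$. Apply Jensen's inequality and $d\ge1$ to those with $\mathbb E^f_{w_t}$. By Cauchy–Schwarz over the nodes, the last term is then at most $4\Lambda\sqrt{nd\,(\mathbb E_t\bar V_t+8n/T)}$. The AM–GM inequality yields
$$\eta\bar Q_t\le\eta\big(r_g(w_t)+2\mathbb E_tc_t\big)+\frac{\bar V_t}8+\frac{\mathbb E_t\bar V_t}{16}+\frac n{2T}+n\eta^2\big(2\Lambda'^2+64\Lambda^2d\big).\tag{14}$$

A variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $\bar V_t/(8n)$ and use Markov's inequality. With probability at least $1-e^{-\iota}$,
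$$\sum_t\mathbb E_t\bar V_t\le2\sum_t\bar V_t+16n\iota .$$
Substitute this bound, (13) and (14) into Lemma 1. The terms $r_g(w_t)$ cancel, and so do all multiples of $\bar V_t$. For every $\mathbf a$,
$$\sum_t\big(r_f(\mathbf a)-r_f(w_t)\big)\le\frac{276n\iota}\eta+64\,Tn\eta\,(\Lambda^2d+\Lambda'^2)+2\varepsilon T+\sum_t\big(\mathrm{err}_t+2\mathbb E_tc_t-2c_t\big).$$

The variable $r_f(\mathbf a_t)+2c_t$ lies in $[0,3n\Lambda']$ and has conditional mean $r_f(w_t)+2\mathbb E_tc_t$. By the Azuma–Hoeffding inequality, its sum falls short of the sum of these means by at most $3n\Lambda'\sqrt{T\iota}$, with probability at least $1-e^{-\iota}$. With our choice of $\eta$,
$$R(T)\le343\,n\sqrt{T\iota\,(\Lambda^2d+\Lambda'^2)}+2\varepsilon T+\sum_t\mathrm{err}_t .\tag{15}$$
Inserting the constants of oracle (b) proves part (b).

For parts (a) and (c), we must bound the forecasting error. The forecast $\hat\mu_{i,t}$ is that of the kernel aggregating algorithm. Gammerman et al. (2004) prove that, for any data with $|x_{i,t}|\le X$ and any $h\in\mathcal H_i$,
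$$\sum_t(x_{i,t}-\hat\mu_{i,t})^2\le\sum_t\big(x_{i,t}-h(s_{i,t})\big)^2+\|h\|^2+X^2\log\det\big(I+[k_i(s_{i,t},s_{i,t'})]_{t,t'}\big).$$
Take $h=f_i$ and $X=2B$, and put $u_{i,t}=\hat\mu_{i,t}-f_i(s_{i,t})$. Summing over nodes gives
$$\sum_{t,i}u_{i,t}^2\le nB^2(1+8\gamma_T)+2\sum_{t,i}u_{i,t}\omega_{i,t}.$$
By (5) with $\lambda=1/2$, we get $\sum_{t,i}u_{i,t}^2\le2nB^2(1+8\gamma_T)+8\iota$ with probability at least $1-e^{-\iota}$. Cauchy–Schwarz then gives $\sum_t\mathrm{err}_t=O(n\Lambda'\sqrt{Td\iota})$.

Since $\Lambda'=6n\bar N\Lambda$, inequality (15) becomes
$$R(T)=O\big(n^2\bar N\Lambda\sqrt{Td\iota}+\varepsilon T\big).$$
Inserting $\Lambda$ and $\varepsilon$ proves parts (a) and (c). If $\varepsilon=1$ in (c), use $R(T)\le T$ instead. The total failure probability is at most $(|\mathcal A|+3)e^{-\iota}\le\delta$. ∎

## Appendix B. Proof of Proposition 2

Identify $\mathcal A$ with $\{1,\dots,l\}^J$. Use the feature map
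$$\phi(a)=2^{-1/2}\big(1,\ J^{-1/2}(\mathbf 1\{a^j=k\})_{j,k}\big),$$
which has unit norm and dimension $Jl+1$. Hence $\gamma_T\le Jl\log(1+T)$.

Let $\epsilon=\frac1{36}\sqrt{l/T}$. For $u\in\mathcal A$, define
$$f_u(a)=\tfrac14+\epsilon\sum_j\mathbf 1\{a^j=u^j\}.$$
Since $J\epsilon\le1/36$, we have $\|f_u\|^2\le2(1/16+J^2\epsilon^2)\le1$. Let the noise have density $4\cos^2(2\pi x)$ on $[-\frac14,\frac14]$. Then rewards lie in $[0,1]$, and the Fisher information of the noise is $16\pi^2$.

Fix $j$ and all coordinates of $u$ except $u^j$. Let $\mathbb P_k$ be the law of the interaction when $u^j=k$. Let $\mathbb P_0$ be its law when the $j$-th summand of $f_u$ is deleted. Let $T_k$ count the rounds with $a^j=k$, and put $t_0=\lfloor2T/l\rfloor\le T/2$. Fewer than $l/2$ indices $k$ can have $T_k>t_0$. So the average of $\mathbb P_0(T_k\le t_0)$ over $k$ is at least $1/2$.

Draw the noise for rounds with $a^j=k$ from a separate list. Passing from $\mathbb P_0$ to $\mathbb P_k$ amounts to shifting this list by $\epsilon$. The event $\{T_k\le t_0\}$ depends on the list only through its first $t_0$ entries. Differentiating their joint density in the shift and applying Cauchy–Schwarz bounds the total variation distance by
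$$\tfrac\epsilon2\sqrt{16\pi^2t_0}\le\frac{2\sqrt2\,\pi}{36}<\frac14 .$$
Thus the average of $\mathbb P_k(T_k\le T/2)$ over $k$ is at least $1/4$.

For uniformly random $u$, each coordinate $j$ therefore contributes expected regret at least $\epsilon T/8$. Summing over $j$ gives $J\sqrt{lT}/288$. The second inequality follows from $\gamma_T\log|\mathcal A|\le J^2l\log^2(1+T)$. ∎
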